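\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LN}{\mathbb{L}_N}
\newcommand{\HN}{\mathbb{H}_N}
\newcommand{\KH}{K_{\mathbb H}}
\newcommand{\Ps}{\mathcal{P}_s}
\newcommand{\CFL}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
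\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Runge-Kutta stability below Lipschitz regularity]{Runge-Kutta stability below Lipschitz regularity in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65M12; Secondary 65L06, 65M20, 47A12}
\keywords{Runge-Kutta methods, $L^2$-stability, numerical range, H\"older coefficients, quadratic variation, method of lines.}

\begin{abstract}
We study explicit Runge-Kutta methods for arbitrarily large linear systems $\dot{\by}=\LN(t)\by$ whose matrices are negative and rough in time. For a method with nodes in $[0,1]$ which satisfies the imaginary interval condition, we compute from the tableau an exponent $\alpha_*\in[\frac12,1]$. We prove stability, uniformly in $N$, under a strict CFL condition on the numerical range, whenever $\dt\,\LN(\cdot)$ is uniformly H\"older continuous of order $\alpha_*$. Non-negative weights give $\alpha_*<1$. The exponent cannot be lowered, however small the CFL number, for the classical fourth-order method, nor for any of these methods which has order at least three, distinct nodes and non-negative weights. It equals $\frac12$ for the classical method, $\frac23$ for the $3/8$-rule, and $\frac34$ for the third-order method of Shu and Osher.
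\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction --- stability with rough coefficients}

Spatial discretization of a linear evolution equation produces a system of ODEs,
\begin{equation}\label{eq:ode}
\dot{\by}=\LN(t)\by,\qquad \by(t)\in\mathbb{C}^N,
\end{equation}
whose size grows as the mesh is refined. Following \cite{Tad2023}, we call the matrices \emph{negative} if
\begin{equation}\label{eq:neg}
\LN^*(t)\HN+\HN\LN(t)\le0,\qquad 0<\KH^{-1}\le\HN\le\KH,
\end{equation}
with $\KH$ independent of $N$. The weighted norm $|\by|_{\HN}=\langle\HN\by,\by\rangle^{1/2}$ of a solution is then non-increasing. This requires no smoothness of $t\mapsto\LN(t)$. Our subject is the smoothness which becomes necessary once time is discretized.

An explicit $s$-stage Runge-Kutta (RK) method is given by a real, strictly lower triangular matrix $\sa=(a_{ij})$ and real weights $\bb=(b_i)$. Throughout the paper, $\sum_ib_i=1$ and the nodes $c_i=\sum_ja_{ij}$ lie in $[0,1]$. The step from $t_n=n\dt$ to $t_{n+1}$ reads
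\begin{equation}\label{eq:RK}
\bY_i=\bu_n+\sum_{j<i}a_{ij}\bk_j,\qquad \bk_i=\dt\,\LN(t_n+c_i\dt)\bY_i,\qquad \bu_{n+1}=\bu_n+\sum_ib_i\bk_i.
\end{equation}
The scheme is \emph{stable} if its solution operators, between any two grid times in a bounded interval, are bounded uniformly in $N$ and $\dt$.

\subsection{Numerical range stability}
When $\LN$ is constant, \eqref{eq:RK} becomes $\bu_{n+1}=\Ps(\dt\LN)\bu_n$, where $\Ps$ is the stability polynomial. The \emph{imaginary interval condition} asks that $|\Ps(\ii\sigma)|\le1$ for small real $\sigma$. Since $|\Ps(\ii\sigma)|^2$ is a non-constant even polynomial, it means that
\begin{equation}\label{eq:IIC}
|\Ps(\ii\sigma)|^2=1-\beta\sigma^{2m}+O(\sigma^{2m+2})\qquad\text{for some }\beta>0,\ m\ge1.
\end{equation}
We assume \eqref{eq:IIC} from now on. Kreiss and Scherer \cite[Theorem 3.2]{KS1992} showed that $|\Ps|\le1$ then holds on a semi-disc $B^-_{\CFL_s}=\{\Real z\le0,\ |z|\le\CFL_s\}$ with $\CFL_s>0$. For the three-stage third-order methods $\CFL_3=\sqrt3$, and for the four-stage fourth-order methods $\CFL_4\approx2.61$.

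Let $W_{\HN}(\LN)=\{\langle\HN\LN\bx,\bx\rangle:|\bx|_{\HN}=1\}$ be the weighted numerical range. Tadmor \cite[Theorems 4.2 and 4.4]{Tad2023} proved, for constant $\LN$, that
\begin{equation}\label{eq:Tadmor}
|\Ps|\le1\ \text{ on }\ \dt\,W_{\HN}(\LN)\quad\Longrightarrow\quad|\bu_n|_{\ell^2}\le(1+\sqrt2)\KH|\bu_0|_{\ell^2}.
\end{equation}
In particular, the CFL condition $\dt\,W_{\HN}(\LN)\subset B^-_{\CFL_s}$ implies stability. His proof rests on the spectral set theorem of Crouzeix and Palencia \cite{CP2017}. The recent proofs of Crouzeix's conjecture, by Jin \cite{Jin2026} and by Lorist and Schwenninger \cite{LS2026}, replace $1+\sqrt2$ by $2$.

\subsection{Frozen coefficients}
Suppose now that $\LN(t)$ discretizes a first-order operator with coefficients of class $C^\alpha$ in time, and that $\dt/\dx$ is fixed. Then
\begin{equation}\label{eq:Holder}
\dt\,\|\LN(t)-\LN(t')\|_{\HN}\le M|t-t'|^\alpha,
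\end{equation}
with $M$ independent of $N$. The step \eqref{eq:RK} differs from a step with frozen coefficients by $O(\dt^\alpha)$. Even if the frozen step is a contraction, this only gives the bound $\exp(Kt_n\dt^{\alpha-1})$. Such perturbation arguments therefore stop at Lipschitz coefficients, or at bounded variation. For the classical method with a small CFL number, see Sun and Shu \cite{SS2017}, who build on the energy method of \cite{LT1998,Tad2002}. H\"older coefficients were treated by Gonz\'alez and Palencia \cite{GP1999} for parabolic problems and $A(\theta)$-stable methods. That setting has a smoothing effect which \eqref{eq:neg} does not provide.

\subsection{Energy stability}
One could avoid regularity altogether by asking that every step be a contraction. Ranocha and Ketcheson \cite[Theorem 3.2]{RK2020} showed that this fails for every explicit method which has a non-zero weight at an unrepeated node. Some growth must be allowed, and we are led to ask:
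\begin{quote}
For which $\alpha$ in \eqref{eq:Holder} does a given RK method remain stable, uniformly in $N$, at a fixed CFL number?
\end{quote}

\subsection{The critical exponent}
The answer is not determined by $\Ps$. It involves the matrix of algebraic stability \cite{BB1979,Cro1979},
\[
\sM:=\diag(\bb)\,\sa+\sa^\top\diag(\bb)-\bb\bb^\top,
\]
and its action on the vectors $\bfe_k:=\sa^{k-1}\one$, where $\bfe_1=\one=(1,\dots,1)^\top$ and $\bfe_2=\bc$. Set
\begin{equation}\label{eq:ell}
\ell:=\min\{k\ge1:\sM\bfe_k\ne0\},\qquad\bw=(w_i):=\sM\bfe_\ell.
\end{equation}
We shall see that $1\le\ell\le m$. The equation $\sM\one=0$ is Butcher's simplifying assumption $D(1)$, and equations of this kind also appear in the design of pseudo-symplectic methods \cite{AC1998,Ste2023}.

\begin{definition}[{\bf The exponent of a method}]\label{def:kappa}
If some weight is negative, let $\kappa:=0$. If all weights are non-negative, let $\kappa:=\ell$, except that $\kappa:=\ell+1$ when
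\begin{equation}\label{eq:cancel}
2\le\ell<m\qquad\text{and}\qquad\sum_{i:\,c_i=c}w_i=0\quad\text{for every node }c.
\end{equation}
We put
\[
\alpha_*:=1-\frac{\kappa}{2m}\in\big[\tfrac12,1\big],\qquad\rho:=\frac1{\alpha_*}\in[1,2].
\]
\end{definition}

Condition \eqref{eq:cancel} can hold only if a node is repeated. It holds for the classical fourth-order method, which we call RK4.

\begin{definition}[{\bf Strict CFL condition}]\label{def:adm}
A compact set $\Omega\subset\{\Real z\le0\}$ is \emph{admissible} if $|\Ps|<1$ on $\Omega\setminus\{0\}$. The strict CFL condition asks that $\dt\,W_{\HN}(\LN(t))\subset\Omega$ for all $t$, with a fixed admissible $\Omega$.
\end{definition}

By the maximum principle, $B^-_\CFL$ is admissible whenever $\CFL<\CFL_s$ and $|\Ps(\ii\sigma)|<1$ for $0<\sigma\le\CFL$. Thus all small semi-discs are admissible. For the three- and four-stage methods above,
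\begin{equation}\label{eq:P34}
|\mathcal P_3(\ii\sigma)|^2=1-\frac{\sigma^4(3-\sigma^2)}{36},\qquad|\mathcal P_4(\ii\sigma)|^2=1-\frac{\sigma^6(8-\sigma^2)}{576},
\end{equation}
so every $\CFL<\CFL_s$ is allowed.

Our main result, theorem \ref{thm:main}, extends \eqref{eq:Tadmor} to time-dependent matrices. Under the strict CFL condition, for every $\varepsilon>0$,
\[
|\bu_n|_{\ell^2}\le(2+\varepsilon)\KH\exp\Big(K_\varepsilon\sum_{k<n}\delta_k^{\rho}\Big)|\bu_0|_{\ell^2},
\]
where $\delta_k$ is the oscillation of $\dt\LN(\cdot)$ during the $k$-th step. Stability follows when \eqref{eq:Holder} holds with $\alpha=\alpha_*$. The case $\rho=1$ is the perturbative one. What is new is that $\rho>1$ for all methods with non-negative weights, together with the value of $\rho$.

Theorem \ref{thm:sharp} shows that no smaller $\alpha$ will do for three groups of methods: those of order at least three with distinct nodes and non-negative weights; RK4; and those with a negative weight at an unrepeated node in $(0,1)$. All entries of table \ref{tab:exp} are therefore exact thresholds. We do not claim that $\alpha_*$ is optimal for every remaining method. Unlike \eqref{eq:Tadmor}, our CFL condition is strict, and remark \ref{rem:endpoint} shows that this cannot be avoided in general.

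\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l|c|c|l|c|c}
method & rows of $\sa$ & $\bb$ & $m$ & $\ell$ & $\bw$ & $\kappa$ & $\alpha_*$\\\hline
Kutta, order 3 & $\frac12;\ -1,2$ & $\frac16(1,4,1)$ & 2 & 2 & $\frac1{12}(-1,0,1)$ & 2 & $1/2$\\
Heun, order 3 & $\frac13;\ 0,\frac23$ & $\frac14(1,0,3)$ & 2 & 1 & $\frac14(-1,2,-1)$ & 1 & $3/4$\\
Shu--Osher, order 3 & $1;\ \frac14,\frac14$ & $\frac16(1,1,4)$ & 2 & 1 & $\frac16(1,1,-2)$ & 1 & $3/4$\\
RK4 & $\frac12;\ 0,\frac12;\ 0,0,1$ & $\frac16(1,2,2,1)$ & 3 & 2 & $\frac1{12}(0,-1,1,0)$ & 3 & $1/2$\\
$3/8$-rule & $\frac13;\ -\frac13,1;\ 1,-1,1$ & $\frac18(1,3,3,1)$ & 3 & 2 & $\frac1{48}(1,-3,3,-1)$ & 2 & $2/3$\\
Dormand--Prince, order 5 & see \cite{DP1980} & $b_5<0$, $c_5=\frac89$ & 3 & & & 0 & $1$
\end{tabular}
\medskip
\caption{Critical H\"older exponents. The first three methods share one stability polynomial, and so do the next two.}\label{tab:exp}
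\end{table}

\noindent{\bf Notation}. Conjugation by $\HN^{1/2}$ reduces matters to $\HN=I$. Unless a weight is displayed, we use the Euclidean norm and the numerical range $W=W_I$. The letter $K$ and the symbol $O(\cdot)$ refer to constants which depend only on the method and on $\Omega$, unless stated otherwise. They never depend on $N$ or $\dt$.

\section{Stability of the frozen schemes is not enough}\label{sec:not-enough}

We first describe how one step changes the energy, and then use this description to construct growing solutions.

\subsection{The energy balance}
Consider a step $\bu\mapsto\bu^+$ with \emph{stage matrices} $A_1,\dots,A_s$, so that $\bk_i=A_i\bY_i$. Expand $|\bu+\sum_ib_i\bk_i|^2$ and substitute $\bu=\bY_i-\sum_ja_{ij}\bk_j$ in the $i$-th mixed term. This gives the identity of \cite{BB1979,Cro1979},
\begin{equation}\label{eq:energy}
|\bu^+|^2-|\bu|^2=2\sum_ib_i\Real\langle A_i\bY_i,\bY_i\rangle-\sum_{i,j}\sM_{ij}\langle\bk_i,\bk_j\rangle.
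\end{equation}
A superscript $0$ will mark the \emph{frozen} step, in which all stage matrices equal one matrix $A$. Its output is $T\bu$ with $T:=\Ps(A)$, its slopes are $\bk_i^0=\sum_{k=1}^s(\bfe_k)_iA^k\bu$, and its last sum in \eqref{eq:energy} is
\begin{equation}\label{eq:Q}
\cQ_A(\bu):=\sum_{j,k\ge\ell}\mu_{jk}\Real\langle A^j\bu,A^k\bu\rangle,\qquad\mu_{jk}:=\bfe_j^\top\sM\bfe_k.
\end{equation}
Terms with $\min(j,k)<\ell$ are absent because $\sM$ is symmetric. For the scalar $A=\ii\sigma$, \eqref{eq:energy} gives $\cQ_{\ii\sigma}(1)=1-|\Ps(\ii\sigma)|^2$. This is not identically zero, so $\ell$ is finite. It equals $\mu_{\ell\ell}\sigma^{2\ell}+O(\sigma^{2\ell+1})$, so comparison with \eqref{eq:IIC} yields
\begin{equation}\label{eq:ellm}
\ell\le m,\qquad\text{and}\qquad\mu_{\ell\ell}=0\ \text{ if }\ \ell<m.
\end{equation}

Next, let $|\bu|=1$, let $A$ and the $A_i$ be bounded, and let $A_i-A=O(\delta)$. The quantities in a step are polynomials in the stage matrices, applied to $\bu$. Hence $\bY_i-\bY_i^0$, $\bk_i-\bk_i^0$ and $\bu^+-T\bu$ are $O(\delta)$, and
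\begin{equation}\label{eq:expand}
\sum_{i,j}\sM_{ij}\langle\bk_i,\bk_j\rangle=\cQ_A(\bu)+2\Real\sum_i\langle\bk_i-\bk_i^0,\bv_i\rangle+O(\delta^2),
\end{equation}
where
\begin{align}
\bv_i&:=\sum_j\sM_{ij}\bk_j^0=w_iA^\ell\bu+\sum_{k>\ell}(\sM\bfe_k)_iA^k\bu,\label{eq:v}\\
\bk_i-\bk_i^0&=(A_i-A)\bu+(A_i-A)(\bY_i-\bu)+A(\bY_i-\bY_i^0).\label{eq:dk}
\end{align}
These formulas suggest the exponent. At frequency $\omega$, an oscillation of size $\delta$ can supply energy $\delta\omega^\ell$, while the method removes $\beta\omega^{2m}$. The largest net gain is of order $\delta^{2m/(2m-\ell)}$.

\subsection{Three sources of growth}
The node $1$ of one step and the node $0$ of the next sample $\LN$ at the same time. We therefore divide the stages into \emph{classes}, with $i$ and $j$ in the same class when $c_i-c_j\in\mathbb Z$. A smooth $1$-periodic function $\varphi$ can be given arbitrary values $\varphi(c_i)$ on the different classes.

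\begin{proposition}[{\bf Growing solutions}]\label{prop:growth}
Assume that some class $G$ satisfies one of the following conditions, and define $r$ accordingly:
\begin{enumerate}
\item[(i)] $\sum_{i\in G}b_i<0$, and $r=1$;
\item[(ii)] $\sum_{i,j\in G}\sM_{ij}<0$, and $r=2$;
\item[(iii)] $\ell<m$ and $\sum_{i\in G}w_i\ne0$, and $r=2m/(2m-\ell)$.
\end{enumerate}
Then there is $\gamma>0$ such that for every small $\delta>0$ there is a smooth function $A(\tau)$, with values in the matrices of size one or two, which satisfies $A+A^*\le0$,
\begin{equation}\label{eq:osc}
\|A(\tau)-A(\tau')\|\le K\delta\min\{1,|\tau-\tau'|\},\qquad\sup_\tau\|A(\tau)\|\to0\ \text{ as }\delta\to0,
\end{equation}
and for which the scheme with stage matrices $A(n+c_i)$ has a solution with $|\bu_n|=\Gamma^n$, $\Gamma\ge e^{\gamma\delta^r}$. In cases \textup{(ii)} and \textup{(iii)}, $A$ is skew-Hermitian. In cases \textup{(i)} and \textup{(ii)}, it is scalar.
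\end{proposition}

Cases (i) and (ii) are the constructions of \cite{BB1979} and \cite[\S3]{RK2020}, with their size recorded. Case (iii) is a resonance, in the spirit of the counterexamples for wave equations in \cite{CDS1979}; see also \cite{GG2019}.

\begin{proof}
For (i) and (ii), take a smooth $1$-periodic $\varphi\ge0$ which is $1$ at the nodes of $G$ and $0$ at the others. In case (i), let $A=-\delta\varphi$. Each step multiplies the solution by $1-\delta\sum_Gb_i+O(\delta^2)$. In case (ii), let $A=\ii\delta\varphi$. By \eqref{eq:energy}, each step multiplies the energy by $1-\delta^2\sum_{i,j\in G}\sM_{ij}+O(\delta^3)$.

We turn to (iii). Note that $\sum_iw_i=\mu_{1\ell}=0$. For $\ell\ge2$ this is because $\sM\bfe_1=0$, and for $\ell=1$ it is \eqref{eq:ellm}. Since $\sum_ib_i=1$, the vector of class sums of $\bb$ and the non-zero vector of class sums of $\bw$ are linearly independent. So there is a smooth, real, $1$-periodic $\varphi$ with
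\begin{equation}\label{eq:phi}
\sum_ib_i\varphi(c_i)=0,\qquad\sum_iw_i\varphi(c_i)=1.
\end{equation}
Define $\omega>0$ by $\delta=\beta\omega^{2m-\ell}$. Since $\ell<m$, we have $\delta=O(\omega^{\ell+2})$. Let $\theta:=\arg\Ps(\ii\omega)=O(\omega)$, and set
\[
\Pi=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
J_1=\begin{bmatrix}0&\ii\\\ii&0\end{bmatrix},\quad
J_2=\begin{bmatrix}0&-\ii^\ell\\(-\ii)^\ell&0\end{bmatrix},\quad
V(\tau)=\begin{bmatrix}e^{\ii\theta\tau}&0\\0&1\end{bmatrix}.
\]
The matrix
\[
A(\tau):=\ii\omega\Pi+\delta\,V(\tau)\big(J_1+\varphi(\tau)J_2\big)V(\tau)^*
\]
is skew-Hermitian and satisfies \eqref{eq:osc}. Write $V=V(1)$, and let $R$ be the matrix of the first step. From $A(\tau+1)=VA(\tau)V^{-1}$ we obtain $\bu_n=V^n(V^{-1}R)^n\bu_0$.

We compare the first step with the step frozen at $\ii\omega\Pi$. For a unit vector $\bu$ we have $\bY_i-\bu=O(\omega)$, so \eqref{eq:dk} gives
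\begin{equation}\label{eq:dk2}
\bk_i-\bk_i^0=\delta\big(J_1+\varphi(c_i)J_2\big)\bu+O(\delta\omega).
\end{equation}
Sum with the weights $b_i$, and use \eqref{eq:phi} and $\omega^{2m}=O(\delta\omega)$:
\[
V^{-1}R=\diag\big(|\Ps(\ii\omega)|,1\big)+\delta J_1+O(\delta\omega)=I+\delta\big(J_1+O(\omega)\big).
\]
The eigenvalues of $J_1$ are simple. Therefore $V^{-1}R$ has a unit eigenvector $\bu=\bu_*+O(\omega)$, where $\bu_*=(1,1)^\top/\sqrt2$. The solution with $\bu_0=\bu$ satisfies $|\bu_n|=\Gamma^n$ with $\Gamma=|R\bu|$.

It remains to compute $\Gamma$. The first sum in \eqref{eq:energy} vanishes, both for the actual step and for the frozen one. In particular,
\[
\cQ_{\ii\omega\Pi}(\bu)=\big(1-|\Ps(\ii\omega)|^2\big)|\Pi\bu|^2=\tfrac\beta2\omega^{2m}+O(\omega^{2m+1}).
\]
By \eqref{eq:v}, \eqref{eq:dk2}, \eqref{eq:phi} and $\sum_iw_i=0$,
\[
\sum_i\langle\bk_i-\bk_i^0,\bv_i\rangle=\delta\omega^\ell\langle J_2\bu_*,\ii^\ell\Pi\bu_*\rangle+O(\delta\omega^{\ell+1})=-\tfrac\beta2\omega^{2m}+O(\omega^{2m+1}).
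\]
Since $\delta^2=O(\omega^{2m+1})$, formulas \eqref{eq:energy} and \eqref{eq:expand} give $\Gamma^2=1+\frac\beta2\omega^{2m}+O(\omega^{2m+1})$. Finally, $\omega^{2m}=(\delta/\beta)^r$.
\end{proof}

\section{Numerical range and a corrected energy}\label{sec:corrector}

In this section $\Omega$ is admissible, $A$ is a fixed matrix with $W(A)\subset\Omega$, and $T=\Ps(A)$. Note that $\|A\|\le2\max_\Omega|z|$. We construct a correction to $|\bu|^2$ which exposes the dissipation $|A^m\bu|^2$ in a single step. It is essential that the correction involve only $A^\ell\bu$ and higher powers, since this is what makes it insensitive to changes of $A$.

\subsection{The numerical range}
For every square matrix $A$ and every polynomial $p$,
\begin{equation}\label{eq:Cr}
\|p(A)\|\le2\max_{z\in W(A)}|p(z)|;
\end{equation}
see \cite{Jin2026} and \cite[Theorem 3]{LS2026}. The value $2$ matters only for the prefactor in theorem \ref{thm:main}. If one uses the bound of \cite{CP2017} instead, all results below hold with $1+\sqrt2$ in its place.

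If $g$ is a polynomial with $g(0)=0$, then $|g\Ps^n|$ decreases to zero at each point of $\Omega$. By Dini's theorem it does so uniformly, and \eqref{eq:Cr} gives
\begin{equation}\label{eq:decay}
\|T^n\|\le2,\qquad\lim_{n\to\infty}\ \sup\big\{\|g(A)\Ps^n(A)\|:W(A)\subset\Omega\big\}=0.
\end{equation}
The supremum is over matrices of all sizes. This is a uniform statement of Katznelson--Tzafriri type \cite{KT1986}.

\subsection{The frozen energy}
Let $D:=-(A+A^*)\ge0$ and $[\bv]^2:=\langle D\bv,\bv\rangle$. For $1\le k\le m+1$, define
\[
S_k(\bu):=\sum_{j=k}^m[A^j\bu]^2+|A^{m+1}\bu|^2.
\]
Since $A$ is bounded, each $[A^j\bu]^2$ with $j\ge k$, and each $|A^j\bu|^2$ with $j\ge m+1$, is at most a constant times $S_k(\bu)$. The next lemma uses the summation by parts of \cite{RO2018,SS2019}.

\begin{lemma}[{\bf Frozen energy estimates}]\label{lem:frozen}
There is a constant $K_0$ such that for all $\bu$,
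\begin{align}
-\cQ_A(\bu)&\le-\beta|A^m\bu|^2+K_0S_\ell(\bu),\label{eq:F1}\\
|T\bu|^2-|\bu|^2&\le-\tfrac12[\bu]^2-\beta|A^m\bu|^2+K_0S_1(\bu).\label{eq:F2}
\end{align}
\end{lemma}

\begin{proof}
We have $\Real\langle A^j\bu,A^{j+1}\bu\rangle=-\frac12[A^j\bu]^2$ and, for $k\ge j+2$,
\[
\Real\langle A^j\bu,A^k\bu\rangle=-\Real\langle A^{j+1}\bu,A^{k-1}\bu\rangle-\Real\langle DA^j\bu,A^{k-1}\bu\rangle.
\]
Repeated use of these identities turns \eqref{eq:Q} into
\[
\cQ_A(\bu)=\sum_{j\ge\ell}\beta_j|A^j\bu|^2+\sum_{j,k\ge\ell}\gamma_{jk}\Real\langle DA^j\bu,A^k\bu\rangle.
\]
The sums are finite and their coefficients depend only on the method. Taking $A=\ii\sigma$ shows that $\sum_j\beta_j\sigma^{2j}=1-|\Ps(\ii\sigma)|^2$. Thus $\beta_j=0$ for $j<m$, and $\beta_m=\beta$. By the Cauchy--Schwarz inequality for $D$, all the other terms are $O(S_\ell(\bu))$. This proves \eqref{eq:F1}.

By \eqref{eq:energy}, $|T\bu|^2-|\bu|^2=-\sum_ib_i[\bY_i^0]^2-\cQ_A(\bu)$. The vector $\bY_i^0-\bu$ is a combination of the $A^k\bu$ with $k\ge1$, so $[\bY_i^0-\bu]^2\le KS_1(\bu)$. Since $\sum_ib_i=1$, whatever the signs of the weights,
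\[
\sum_ib_i[\bY_i^0]^2\ge[\bu]^2-K[\bu]S_1(\bu)^{1/2}-KS_1(\bu)\ge\tfrac12[\bu]^2-K'S_1(\bu).
\]
Now \eqref{eq:F2} follows from \eqref{eq:F1} and $S_\ell\le S_1$.
\end{proof}

\subsection{The corrector}
\begin{lemma}[{\bf A polynomial corrector}]\label{lem:corrector}
Let $1\le k\le m+1$ and $\Lambda>0$. There are finitely many polynomials $g_\nu$, divisible by $z^k$ and depending only on the method, $\Omega$, $k$ and $\Lambda$, such that $\cG_A(\bu):=\sum_\nu|g_\nu(A)\bu|^2$ satisfies
\begin{equation}\label{eq:corrector}
\cG_A(T\bu)-\cG_A(\bu)\le\tfrac\beta2|A^m\bu|^2-\Lambda S_k(\bu)\qquad\text{whenever }W(A)\subset\Omega.
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction on $k$, for all $\Lambda$ at once. For $k=m+1$, use \eqref{eq:decay} to choose $q$ such that $\Lambda\|AT^q\|^2\le\beta/2$ for all $A$, and let
\[
\cG_A(\bu)=\Lambda\sum_{\nu=0}^{q-1}|T^\nu A^{m+1}\bu|^2.
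\]
The increment telescopes to $\Lambda|AT^qA^m\bu|^2-\Lambda|A^{m+1}\bu|^2$, which gives \eqref{eq:corrector}.

Let $1\le k\le m$. Apply \eqref{eq:F2} to the vector $A^k\bu$, and note that $S_1(A^k\bu)\le KS_{k+1}(\bu)$:
\[
|A^kT\bu|^2-|A^k\bu|^2\le-\tfrac12[A^k\bu]^2+K_1S_{k+1}(\bu).
\]
Let $\cG'_A$ be the corrector for the index $k+1$ and the constant $\Lambda(1+2K_1)$. Then $\cG_A(\bu)=2\Lambda|A^k\bu|^2+\cG_A'(\bu)$ satisfies \eqref{eq:corrector}, because $S_k(\bu)=[A^k\bu]^2+S_{k+1}(\bu)$.
\end{proof}

We now fix $\cG$ to be the corrector with $\Lambda=K_0+1$, taking $k=\ell$ if all weights are non-negative and $k=1$ otherwise. The \emph{corrected energy} is
\begin{equation}\label{eq:E}
\cE_A(\bu):=|\bu|^2+\cG_A(\bu),\qquad|\bu|^2\le\cE_A(\bu)\le K|\bu|^2.
\end{equation}

\section{Stability of Runge-Kutta methods with rough coefficients}\label{sec:main}

The oscillation of the coefficients during the $n$-th step is measured by
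\begin{equation}\label{eq:delta}
\delta_n:=\dt\max_{c\in\{c_1,\dots,c_s,1\}}\|\LN(t_n+c\dt)-\LN(t_n)\|_{\HN}.
\end{equation}

\begin{theorem}[{\bf Stability with rough coefficients}]\label{thm:main}
Consider an explicit RK method with nodes in $[0,1]$ which satisfies the imaginary interval condition \eqref{eq:IIC}. Let $\rho=1/\alpha_*$ be given by definition \ref{def:kappa}, and let $\Omega$ be admissible. For every $\varepsilon>0$ there is a constant $K_\varepsilon$, depending only on the method, $\Omega$ and $\varepsilon$, with the following property. If $\dt\,W_{\HN}(\LN(t))\subset\Omega$ for all $t$, then the solutions of \eqref{eq:RK} satisfy
\begin{equation}\label{eq:main}
|\bu_n|_{\HN}\le(2+\varepsilon)\exp\Big(K_\varepsilon\sum_{k<n}\delta_k^\rho\Big)|\bu_0|_{\HN},\qquad n=1,2,\ldots.
\end{equation}
In particular, the H\"older condition \eqref{eq:Holder} implies
\begin{equation}\label{eq:mainH}
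|\bu_n|_{\ell^2}\le(2+\varepsilon)\KH\exp\big(K_\varepsilon M^\rho\,t_n\,\dt^{\alpha\rho-1}\big)|\bu_0|_{\ell^2},
\end{equation}
and the scheme is stable if $\alpha\ge\alpha_*$.
\end{theorem}

For constant $\LN$ we may let $\varepsilon\to0$, which recovers \eqref{eq:Tadmor} on admissible sets, with the constant $2$. The theorem follows from an estimate for a single step.

\begin{proposition}[{\bf One step}]\label{prop:step}
Let $A$ and $A'$ have numerical ranges in $\Omega$. Let $\bu\mapsto\bu^+$ be a step whose stage matrices satisfy $W(A_i)\subset\Omega$, with $A_i=A_j$ whenever $c_i=c_j$. If $\delta:=\max\{\|A'-A\|,\max_i\|A_i-A\|\}$, then
\[
\cE_{A'}(\bu^+)\le(1+K\delta^\rho)\,\cE_A(\bu).
\]
\end{proposition}

\begin{proof}
Normalize $|\bu|=1$. All matrices are bounded, hence so is $\delta$. By \eqref{eq:E}, it suffices to prove that $\cE_{A'}(\bu^+)-\cE_A(\bu)\le K\delta^\rho$.

If a weight is negative, then $\rho=1$. Adding \eqref{eq:F2} and \eqref{eq:corrector} gives $\cE_A(T\bu)\le\cE_A(\bu)$. Since $\cE_{A'}(\bu^+)=\cE_A(T\bu)+O(\delta)$, we are done. Assume from now on that all $b_i\ge0$.

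\smallskip\noindent\emph{Step 1: the first-order remainder.}
The first sum in \eqref{eq:energy} is non-positive, and we discard it. We expand the second sum by \eqref{eq:expand}, and we expand the squares in $\cG_{A'}(\bu^+)$ around those in $\cG_A(T\bu)$. This gives
\[
\cE_{A'}(\bu^+)-\cE_A(\bu)\le-\cQ_A(\bu)+\cG_A(T\bu)-\cG_A(\bu)+2|\cR|+K\delta^2,
\]
where
\begin{equation}\label{eq:R}
\cR:=-\sum_i\langle\bk_i-\bk_i^0,\bv_i\rangle+\sum_\nu\big\langle g_\nu(A')\bu^+-g_\nu(A)T\bu,\ g_\nu(A)T\bu\big\rangle.
\end{equation}
By \eqref{eq:F1} and \eqref{eq:corrector}, and since $S_\ell(\bu)\ge[A^\ell\bu]^2$,
\begin{equation}\label{eq:balance}
\cE_{A'}(\bu^+)-\cE_A(\bu)\le-\tfrac\beta2|A^m\bu|^2-[A^\ell\bu]^2+2|\cR|+K\delta^2.
\end{equation}
In each product in \eqref{eq:R}, the left factor is $O(\delta)$. The right factor has the form $p(A)A^\ell\bu$ with a fixed polynomial $p$, by \eqref{eq:v} and because $z^\ell$ divides $g_\nu$. Therefore
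\begin{equation}\label{eq:R1}
|\cR|\le K\delta|A^\ell\bu|.
\end{equation}

\smallskip\noindent\emph{Step 2: the gain from repeated nodes.}
Suppose that \eqref{eq:cancel} holds. We claim that
\begin{equation}\label{eq:R2}
|\cR|\le K\delta\big(|A^{\ell+1}\bu|+|A\bu|\,|A^\ell\bu|+[A^\ell\bu]\big)+K\delta^2.
\end{equation}
Consider first the part $(A_i-A)\bu$ of \eqref{eq:dk}. Since $A_i$ depends only on $c_i$, condition \eqref{eq:cancel} gives $\sum_iw_i(A_i-A)=0$. By \eqref{eq:v}, this part contributes $O(\delta|A^{\ell+1}\bu|)$ to $\cR$.

All the remaining left factors in \eqref{eq:R} have the form
\begin{equation}\label{eq:form}
A\bx+\bx',\qquad|\bx|\le K\delta,\quad|\bx'|\le K\delta(|A\bu|+\delta).
\end{equation}
For the last two terms of \eqref{eq:dk}, this follows from $|\bY_i-\bu|\le K(|A\bu|+\delta)$. For the corrector, write $g_\nu(z)=zf(z)$. Then $f(0)=0$, since $\ell\ge2$, and
\[
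g_\nu(A')\bu^+-g_\nu(A)T\bu=A\big(f(A')\bu^+-f(A)T\bu\big)+(A'-A)f(A')\bu^+.
\]
Here $f(A')\bu^+-f(A)T\bu=O(\delta)$ and $|f(A)T\bu|\le K|A\bu|$, which gives \eqref{eq:form}.

Now let $\bv=p(A)A^\ell\bu=p(0)A^\ell\bu+O(|A^{\ell+1}\bu|)$ be a right factor. From $A^*=-A-D$ and $|DA^\ell\bu|\le\|D\|^{1/2}[A^\ell\bu]$ we obtain $|A^*\bv|\le K(|A^{\ell+1}\bu|+[A^\ell\bu])$. The inequality
\[
|\langle A\bx+\bx',\bv\rangle|\le|\bx|\,|A^*\bv|+|\bx'|\,|\bv|
\]
then proves \eqref{eq:R2}.

\smallskip\noindent\emph{Step 3: interpolation.}
Put $X:=|A^m\bu|$. Lemma \ref{lem:interp} in the appendix gives $|A^j\bu|\le KX^{j/m}$ for $0\le j\le m$. We use \eqref{eq:R1} if $\kappa=\ell$, and \eqref{eq:R2} if $\kappa=\ell+1$. In both cases $1\le\kappa\le m$, and
\[
2|\cR|\le K\delta X^{\kappa/m}+K\delta[A^\ell\bu]+K\delta^2\le\tfrac\beta2X^2+[A^\ell\bu]^2+K'(\delta^\rho+\delta^2).
\]
The second inequality is Young's, with the conjugate exponents $2m/\kappa$ and $\rho$ for the first term. Insert this in \eqref{eq:balance}. Since $\rho\le2$ and $\delta$ is bounded, the result follows.
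\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
We may take $\HN=I$. Write $A(t)=\dt\LN(t)$ and $\cE_n=\cE_{A(t_n)}(\bu_n)$, and let $|\bu_0|=1$. By proposition \ref{prop:step},
\begin{equation}\label{eq:iterate}
\cE_{n+1}\le(1+K\delta_n^\rho)\,\cE_n.
\end{equation}
This already gives \eqref{eq:main} with some constant in place of $2+\varepsilon$.

To obtain the stated prefactor, use \eqref{eq:decay} to choose $n_0=n_0(\varepsilon)$ such that $\cG_A(\Ps^{n_0}(A)\bu_0)\le\varepsilon$ whenever $W(A)\subset\Omega$. Let $n\le n_0$ and $d_n:=\sum_{k<n}\delta_k$. The stage matrices of the first $n$ steps, and the matrix $A(t_n)$, lie within $d_n$ of $A(0)$. Comparison with $n$ steps frozen at $A(0)$, whose product has norm at most $2$, gives
\[
|\bu_n|^2\le4+K'_\varepsilon d_n\quad(n\le n_0),\qquad\cE_{n_0}\le4+\varepsilon+K'_\varepsilon d_{n_0}.
\]
For $x\ge0$ and $\eta>0$ we have $x\le\eta+\eta^{1-\rho}x^\rho$. Hence $K'_\varepsilon d_n\le\varepsilon+K''_\varepsilon\sum_{k<n}\delta_k^\rho$ for $n\le n_0$. Applying \eqref{eq:iterate} from $n_0$ onward, we find for all $n$ that
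\[
|\bu_n|^2\le(4+2\varepsilon)\exp\Big(2K_\varepsilon\sum_{k<n}\delta_k^\rho\Big).
\]
This proves \eqref{eq:main}. Under \eqref{eq:Holder} we have $\delta_k\le M\dt^\alpha$, which gives \eqref{eq:mainH}. The same argument applies from any starting time $t_k$.
\end{proof}

Lower-order terms and moving symmetrizers are handled by the same estimate.

\begin{corollary}[{\bf Semi-bounded systems}]\label{cor:semi}
Let the method and $\Omega$ be as in theorem \ref{thm:main}. Let $\LN(t)=\LN^0(t)+\mathbb B_N(t)$ with $\|\mathbb B_N(t)\|\le\eta\le1/\dt$. Assume that $\dt\,W_{\HN(t)}(\LN^0(t))\subset\Omega$ for all $t$, where $\KH^{-1}\le\HN(t)\le\KH$. Let $h$ be the total variation of $\HN(\cdot)$ on $[0,t_n]$, and let $\delta_k$ be given by \eqref{eq:delta} for $\LN^0$ and the Euclidean norm. Then
\[
|\bu_n|_{\ell^2}\le K\exp\Big(K\Big(\sum_{k<n}\delta_k^\rho+\eta t_n+h\Big)\Big)|\bu_0|_{\ell^2},
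\]
where $K$ now depends also on $\KH$.
\end{corollary}

\begin{proof}
Set $F=\HN^{1/2}$, $\widetilde A=\dt\,F\LN^0F^{-1}$ and $\widetilde\bu_k=F(t_k)\bu_k$. Then $W(\widetilde A(t))\subset\Omega$. Let $h_k$ be the variation of $\HN$ on $[t_k,t_{k+1}]$. The square root is Lipschitz continuous in norm on uniformly positive matrices, so $F^{\pm1}$ changes by at most $K\min\{1,h_k\}$ on this interval. Thus the step $\widetilde\bu_k\mapsto\widetilde\bu_{k+1}$ differs from the RK step for $\widetilde A(\cdot)$ by a matrix of norm $O(h_k+\eta\dt)$. Moreover, the $\rho$-th power of the oscillation of $\widetilde A$ is $O(\delta_k^\rho+h_k)$. By proposition \ref{prop:step} and \eqref{eq:E}, the corrected energy grows in this step by a factor of at most $1+K(\delta_k^\rho+h_k+\eta\dt)$.
\end{proof}

\subsection{Optimality of the exponent}
The growth which \eqref{eq:mainH} permits for $\alpha<\alpha_*$ does occur, with the same power of $\dt$.

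\begin{theorem}[{\bf Instability below $\alpha_*$}]\label{thm:sharp}
Consider a method as in theorem \ref{thm:main}, and assume one of the following:
\begin{enumerate}
\item[(a)] it has classical order at least three, distinct nodes and non-negative weights;
\item[(b)] it is RK4;
\item[(c)] it has a negative weight at an unrepeated node in $(0,1)$.
\end{enumerate}
Let $0<\alpha<\alpha_*$ and $\CFL>0$. There are $M,\gamma>0$ such that for every small $\dt$ there is a system \eqref{eq:ode} of size at most two, with $\HN=I$, which satisfies \eqref{eq:Holder} and $\dt\,W(\LN(t))\subset B^-_\CFL$, and whose RK scheme has a non-zero solution with
\[
|\bu_n|\ge\exp\big(\gamma\,t_n\,\dt^{\alpha\rho-1}\big)|\bu_0|.
\]
\end{theorem}

\begin{proof}
It suffices to show that proposition \ref{prop:growth} applies with $r=\rho$. Indeed, take $\delta=\dt^\alpha$ and $\LN(t)=A(t/\dt)/\dt$. Then \eqref{eq:osc} gives the CFL condition for small $\dt$. It also gives \eqref{eq:Holder}, since $\min\{1,x\}\le x^\alpha$.

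In case (c), $\rho=1$ and condition (i) holds. In case (b), $\rho=2$ and the class $\{2,3\}$ satisfies (ii), because
\[
\sM_{22}+2\sM_{23}+\sM_{33}=-\tfrac19+\tfrac19-\tfrac19<0.
\]

In case (a), $\kappa=\ell$. Suppose that $\ell=m$, so that $\rho=2$. The order conditions give $\sum_ib_ic_i(1-c_i)=\frac16$, so some $c_i\in(0,1)$ has $b_i\ne0$. Its class is $\{i\}$, and $\sM_{ii}=-b_i^2<0$. Thus (ii) holds.

Suppose finally that $\ell<m$ and that (iii) fails for every class. The only class which can have two elements consists of the nodes $0$ and $1$. Hence $\bw$ is supported on these two stages, with opposite non-zero entries, and $\mu_{2\ell}=\sum_ic_iw_i\ne0$. But $\mu_{2\ell}=0$. For $\ell\ge3$ this follows from $\sM\bfe_2=0$, and for $\ell=2$ from \eqref{eq:ellm}. For $\ell=1$ the order conditions give
\[
\mu_{21}=\bb^\top\sa\bc+\sum_ib_ic_i^2-\bb^\top\bc=\tfrac16+\tfrac13-\tfrac12=0.
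\]
This contradiction shows that (iii) holds.
\end{proof}

\begin{remark}[{\bf The CFL condition must be strict}]\label{rem:endpoint}
Apply Kutta's third-order method to the scalar $A(\tau)=\ii(\sqrt3-\delta\cos^2\pi\tau)$, which lies in $B^-_{\CFL_3}$ for small $\delta>0$. With $x=\sqrt3-\delta$ and $y=\sqrt3$, each step multiplies the solution by
\[
R=1-\tfrac23xy+\tfrac16x^2+\ii\big(\tfrac13x+\tfrac23y-\tfrac16x^2y\big),\qquad|R|^2=1+\frac{\delta}{\sqrt3}+O(\delta^2).
\]
Take $\delta=\dt^\alpha$ and $\tau=t/\dt$. At the CFL number $\sqrt3$, the scheme is then unstable for every $\alpha<1$. At every smaller CFL number, $\alpha=\frac12$ suffices.
\end{remark}

\section{Methods of lines with rough coefficients}

We fix $\dx=1/N$ and the mesh ratio $\lambda=\dt/\dx$.

\subsection{Periodic problems}
Consider the $1$-periodic system $y_t=B(x,t)y_x$, where $B$ is a bounded Hermitian matrix. Centered differences lead to
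\begin{equation}\label{eq:MOL}
\dot y_\nu=B(x_\nu,t)(\mathbb D^0\by)_\nu,\qquad(\mathbb D^0\by)_\nu=\frac{y_{\nu+1}-y_{\nu-1}}{2\dx}.
\end{equation}

\begin{proposition}[{\bf Stability --- RK4 with centered differences}]
Assume that $B$ is uniformly Lipschitz continuous in $x$ and uniformly H\"older continuous of order $\frac12$ in $t$. If $\lambda\sup\|B\|<2\sqrt2$, then the RK4 discretization of \eqref{eq:MOL} satisfies $|\bu_n|_{\ell^2}\le Ke^{Kt_n}|\bu_0|_{\ell^2}$ for all large $N$, with $K$ depending only on $B$ and $\lambda$.
\end{proposition}

\begin{proof}
Split $B\mathbb D^0=\frac12(B\mathbb D^0+\mathbb D^0B)+\frac12(B\mathbb D^0-\mathbb D^0B)$. The norm of the commutator is at most the Lipschitz constant of $B$ in $x$. The first part is skew-Hermitian, with norm at most $\sup\|B\|/\dx$. The segment $\Omega=[-\ii\CFL,\ii\CFL]$ with $\CFL=\lambda\sup\|B\|$ is admissible by \eqref{eq:P34}. Since $\delta_n^2=O(\dt)$, corollary \ref{cor:semi} applies with $\rho=2$.
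\end{proof}

The proof uses the time regularity only through $\sum_n\delta_n^2$. For RK4, it is therefore enough that $B$ have bounded quadratic variation, in the supremum norm, along the grids of step $\dt/2$.

The examples of theorem \ref{thm:sharp} change with $\dt$. They can be assembled into a single PDE by the gluing procedure familiar from \cite{CDS1979}.

\begin{proposition}[{\bf Instability --- a fixed coefficient}]
Consider a method as in theorem \ref{thm:sharp}\textup{(a)} or \textup{(b)}, and let $0<\alpha<\alpha_*$ and $\lambda>0$. There is a Hermitian matrix $B=B(t)$ of size at most two, independent of $N$ and with arbitrarily small norm in $C^\alpha[0,1]$, for which the RK discretization of \eqref{eq:MOL} is unstable on $[0,1]$. For RK4, $B$ can be taken scalar.
\end{proposition}

\begin{proof}
Let $4$ divide $N$. On grid functions $\ii^\nu\bv$, the scheme reduces to the RK scheme for $\bv$ with stage matrices $\ii\lambda B(t_n+c_i\dt)$. Fix $\alpha'\in(\alpha,\alpha_*)$. Let $A_N(t):=A(t/\dt)$, where $A$ is the skew-Hermitian example of proposition \ref{prop:growth} with $r=\rho$ and $\delta=\dt^{\alpha'}$. By \eqref{eq:osc}, $\|A_N\|_{C^\alpha}\to0$ as $N\to\infty$. On the other hand, the growth which $A_N$ produces across any fixed time interval tends to infinity, since $\alpha'\rho<1$.

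Take smooth real cutoffs $\chi_k$, $k\ge1$, with disjoint supports in $(0,1)$, such that $\chi_k=1$ on an interval $I_k$ of positive length. Given $\varepsilon>0$, choose $N_k$ so large that $\|\chi_kA_{N_k}\|_{C^\alpha}\le\varepsilon2^{-k}$, and that the growth over the steps contained in $I_k$ exceeds $k$. Define $B$ by $\ii\lambda B=\sum_k\chi_kA_{N_k}$. Then $\|B\|_{C^\alpha}\le\varepsilon/\lambda$, and on the $N_k$-th grid some solution operator has norm greater than $k$.
\end{proof}

\subsection{An initial-boundary value problem}
For a non-normal example, we give the outflow problem of \cite[\S5.3]{Tad2023} a time-dependent speed. Consider $y_t=a(t)y_x$ on $(0,1)$, with $a\ge0$ and $y(1,t)=0$. Use the difference $(y_1-y_0)/\dx$ at $x=0$, and centered differences in the interior. Then $\LN(t)=a(t)\mathbb D$, and with $\HN=\diag(\frac12,1,\dots,1)$,
\[
\dx\,\HN^{1/2}\,\mathbb D\,\HN^{-1/2}=-\diag(1,0,\dots,0)+\mathbb S.
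\]
Here $\mathbb S$ is skew-symmetric and tridiagonal, with superdiagonal $(\frac1{\sqrt2},\frac12,\dots,\frac12)$. The Schur test with the vector $(\frac1{\sqrt2},1,\dots,1)$ gives $\|\mathbb S\|\le1$. Hence $\dx\,W_{\HN}(\mathbb D)\subset B^-_{\sqrt2}$. By theorem \ref{thm:main}, RK4 is stable whenever $a\in C^{1/2}$ and $\sqrt2\,\lambda\sup a<\CFL_4$.

\appendix
\section{Interpolation for powers of a negative matrix}

The following inequality of Landau--Kolmogorov type is classical \cite{KR1970}. We include a proof to show that its constant does not depend on the dimension.

\begin{lemma}\label{lem:interp}
If $A+A^*\le0$ and $0\le j\le m$, then $|A^j\bu|\le8^{j(m-j)/2}\,|\bu|^{1-j/m}|A^m\bu|^{j/m}$.
\end{lemma}

\begin{proof}
For $t>0$ we have $\|(I-tA)^{-1}\|\le1$ and $\bv+tA\bv=(I-tA)^{-1}(\bv-t^2A^2\bv)$. Hence $|A\bv|\le2|\bv|/t+t|A^2\bv|$. Minimizing over $t$ gives $|A\bv|^2\le8|\bv|\,|A^2\bv|$. The numbers $x_j:=8^{j^2/2}|A^j\bu|$ therefore satisfy $x_j^2\le x_{j-1}x_{j+1}$. If one of them vanishes, then $x_j=0$ for all $j\ge1$ and there is nothing to prove. Otherwise $\log x_j$ is convex in $j$, so $x_j\le x_0^{1-j/m}x_m^{j/m}$.
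\end{proof}

\end{document}
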